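# Which Stationarity Systems Are Always Solvable for Regular Equilibrium Programs with Shared Equilibrium Constraints?

Claude

*Autonomous unpublished manuscript*

**Abstract:** We consider equilibrium programs with equilibrium constraints (EPECs) that have at least two players, polytopes as strategy sets, and a unique, continuous and strongly regular lower-level solution. We ask which closed conditions on the biactive multipliers leave the stationarity system solvable for every such problem. Conditions imposed on each player separately do so exactly when they are implied by the C-stationarity condition. For affine equilibrium constraints and a condition common to all players, there are exactly two further minimal choices, both half-planes. Conditions that couple the players can be stronger than C-stationarity, and for two players we classify all scale invariant strengthenings. Finally, if there are $m$ complementarity pairs and the lower level depends on $d$ aggregates of the strategies, then some C-stationary point is M-stationary for all but at most $\min\{m,d\}$ players. This bound is sharp.

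**Key words:** *EPEC, C-stationarity, M-stationarity, existence, strong regularity*

**Mathematics Subject Classification:** *90C33, 90C46, 91A65*

## 1 Introduction

We study a class of EPECs contained in the model of Guo and Lin [3]. There are $N\ge2$ players, and player $k$ solves the mathematical program with equilibrium constraints (MPEC)

$$
\begin{array}{ll}
\min\limits_{x^k,\,y} & \theta^k(x,y)\\
\text{s.t.} & x^k\in X_k,\quad h(x,y)=0,\quad 0\le G(x,y)\perp H(x,y)\ge0 .
\end{array}\tag{1.1}
$$

Here $x=(x^1,\dots,x^N)\in\mathbb R^n$, $y\in\mathbb R^l$, and each $X_k$ is a nonempty polytope. The functions $\theta^k,h,G,H$ are continuously differentiable, with values in $\mathbb R,\mathbb R^{l-m},\mathbb R^m,\mathbb R^m$ respectively.

Guo and Lin turn the Clarke (C-), Mordukhovich (M-) and strong (S-) stationarity systems into constrained equations, to which they apply a Levenberg–Marquardt method. Their convergence rate presupposes that the chosen system has a solution. Following [4], they express M-stationarity by two inequalities for the multipliers of $G_i$ and $H_i$:

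$$
u_i^kv_i^k\ge0,\qquad \max\{u_i^k,v_i^k\}\ge0. \tag{1.2}
$$

The first alone gives C-stationarity [15], and the second alone gives A-stationarity [2]. This raises a question. *Which conditions can be put in place of (1.2) without ever making the system unsolvable?*

For a single MPEC, a necessary optimality condition is solvable whenever a minimizer exists. Under constraint qualifications this covers M-stationarity [17] and the stronger conditions of Harder [5]. An EPEC, however, may have no equilibrium [12]. Existence results use additional structure such as a potential [9], or concern a penalized game [7]. For strongly regular lower levels, stationarity conditions are derived in [6, 11]. Conditions based on Clarke's generalized gradient [11] are accessible to fixed point and smoothing arguments [8], and we do not regard the mere existence of C-stationary points as new. We know of no earlier result that determines how far such existence statements can be strengthened.

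For problems whose lower-level solution is unique, continuous and strongly regular, we obtain the following answers.

- Among closed conditions on individual pairs $(u_i^k,v_i^k)$, the first inequality of (1.2) is the unique strongest one that is always solvable.
- If $h,G,H$ are affine and all players use the same condition, there are exactly three strongest ones: $uv\ge0$, $u\ge0$ and $v\ge0$. Each inequality of (1.2) is then always solvable, but the two together are not.
- C-stationarity can be strengthened by coupling the players. For two players, a scale invariant strengthening is always solvable exactly when four associated subsets of a square each connect two opposite corners.
- The M-stationarity condition can always be met by all but $\min\{m,d\}$ players, where $d$ is the number of aggregates through which $x$ enters the lower level.

The last bound is independent of $N$ and resembles the Shapley–Folkman theorem [16], although its proof is different. The counterexamples behind the first three statements have one complementarity pair and survive small perturbations of the functions.

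We write $X=X_1\times\dots\times X_N$, and $x^{-k}$ for the strategies of the rivals of player $k$. The symbols $\nabla$, $\circ$, $\Pi_X$ and $\mathcal N_X$ denote the transposed Jacobian, the componentwise product, the projection and the normal cone. The vectors of zeros and ones are $\mathbf 0$ and $\mathbf 1$, and $\chi(a):=\min\{1,\max\{0,a\}\}$.

## 2 Stationarities and Main Results

**Definition 2.1.** Problem (1.1) is *regular* if the following two conditions hold.

**(R1)** For every $x\in X$, the system $h=0$, $0\le G\perp H\ge0$ has exactly one solution $y(x)$, and $y(\cdot)$ is continuous.

Put $s(x):=(G-H)(x,y(x))$. Call $t\in[0,1]^m$ *admissible at* $x$ if $t_i=1$ whenever $s_i(x)>0$, and $t_i=0$ whenever $s_i(x)<0$.

**(R2)** For every $x\in X$ and every $t$ admissible at $x$, the $l\times l$ matrix
$$
A(x,t):=\big[\,\nabla_yh,\ \ \nabla_yG\,\mathrm{diag}(\mathbf 1-t)+\nabla_yH\,\mathrm{diag}(t)\,\big],
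$$
evaluated at $(x,y(x))$, is nonsingular.

The problem is *affine* if $h,G,H$ are affine. The objectives may still be nonlinear.

For mixed complementarity problems, (R2) is the matrix form of Robinson's strong regularity [13]. Both conditions hold, for example, if $l=m$, $G=y$ and $H(x,\cdot)$ is strongly monotone uniformly in $x$.

Let $\mathcal L^k:=\theta^k+h^T\mu^k-G^Tu^k-H^Tv^k$. A feasible point is *weakly stationary* if there are multipliers such that, for every $k$,

$$
0\in\nabla_{x^k}\mathcal L^k+\mathcal N_{X_k}(x^k),\qquad \nabla_y\mathcal L^k=0,\qquad u^k\circ G=v^k\circ H=0. \tag{2.1}
$$

An index $i$ is *biactive* if $G_i=H_i=0$.

**Definition 2.2.** A *rule* is a closed set $\mathcal K\subseteq(\mathbb R^2)^N$. A feasible point is *$\mathcal K$-stationary* if (2.1) holds with multipliers satisfying
$$
\big((u_i^1,v_i^1),\dots,(u_i^N,v_i^N)\big)\in\mathcal K\quad\text{for every biactive } i .
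$$
The rule is *universal* if every regular $N$-player problem has a $\mathcal K$-stationary point. It is *affinely universal* if every affine regular $N$-player problem has one.

Consider the subsets of $\mathbb R^2$
$$
C:=\{uv\ge0\},\qquad U:=\{u\ge0\},\qquad V:=\{v\ge0\}.
$$
The C-, A-, M- and S-stationarity systems correspond to $\mathcal K=K^N$ with $K$ equal to $C$, $U\cup V$, $C\cap(U\cup V)$ and $U\cap V$ respectively.

A rule is *scale invariant* if it is preserved when the pair of any one player is multiplied by a positive number. This means that it does not depend on the units of the objectives. For such a rule $\mathcal K\subseteq C^N$ and $\sigma\in\{-1,1\}^N$, put
$$
T_\sigma:=\Big\{t\in[0,1]^N\ \Big|\ \big(\sigma_k(1-t_k,\,t_k)\big)_{k=1}^N\in\mathcal K\Big\}.
$$
One may read $t_k$ as the slope that player $k$ assigns to the function $\max\{0,\cdot\}$ at its kink.

**Theorem 2.3.** *Let $N\ge2$.*

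(i) *For closed sets $K_1,\dots,K_N\subseteq\mathbb R^2$, the rule $K_1\times\dots\times K_N$ is universal if and only if every $K_k$ contains $C$.*

(ii) *For a closed set $K\subseteq\mathbb R^2$, the rule $K^N$ is affinely universal if and only if $K$ contains $C$, $U$ or $V$.*

(iii) *Let $\mathcal K\subseteq C^N$ be a scale invariant rule. If it is affinely universal, then*
$$
\text{every } T_\sigma \text{ has a connected subset containing } \mathbf 0 \text{ and } \mathbf 1. \tag{2.2}
$$
*Conversely, if $N=2$ or if all the sets $T_\sigma$ coincide, then (2.2) implies that $\mathcal K$ is universal.*

The sets in (i) and (ii) need not be cones.

**Theorem 2.4.** *Let (1.1) be regular. Suppose that $h,G,H$ are $C^1$ functions of $(\Phi(x),y)$ for a $C^1$ map $\Phi:\mathbb R^n\to\mathbb R^d$. Then there is a C-stationary point with multipliers for which $u_i^kv_i^k\ne0$ holds for at most $\min\{m,d\}$ pairs $(i,k)$, no two of which have the same $i$. In particular, all but at most $\min\{m,d\}$ players satisfy (1.2) for every $i$.*

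*For all $N\ge2$ and $m,d\ge1$, there is an affine regular problem of this kind in which, at every C-stationary point, at least $\min\{N,m,d\}$ players have no M-stationarity multipliers.*

The hypothesis on $\Phi$ always holds with $d=n$. If the lower level reacts only to the total output of the leaders, then $d=1$. A single exceptional leader then suffices, whatever $N$ and $m$ are.

Section 3 proves the existence statements, and Section 4 proves necessity and sharpness.

## 3 Existence of Stationary Points

For an $m\times N$ matrix $t$, we write $t_i$ for row $i$, $t^k$ for column $k$ and $t_i^k$ for the entries. The first lemma says that the slopes of the players near the kinks may be prescribed in any continuous way.

**Lemma 3.1.** *Let (1.1) be regular, and let $\varepsilon_\nu\downarrow0$. Let $\Theta_\nu:X\times\mathbb R^{m\times N}\to[0,1]^{m\times N}$ be continuous maps such that row $i$ of $\Theta_\nu(x,p)$ is $\mathbf 1$ if $s_i(x)\ge\varepsilon_\nu$ and is $\mathbf 0$ if $s_i(x)\le-\varepsilon_\nu$. Then there are points $(x_\nu,p_\nu)$ such that, along a subsequence,*
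$$
\big(x_\nu,\ p_\nu,\ \Theta_\nu(x_\nu,p_\nu)\big)\to(\bar x,\bar p,\bar t\,),
$$
*and $(\bar x,y(\bar x))$ is weakly stationary with*
$$
(u_i^k,v_i^k)=\bar p_i^k\,(1-\bar t_i^k,\ \bar t_i^k). \tag{3.1}
$$

*Proof.* The set $Z$ of pairs $(x,t)$ with $t$ admissible at $x$ is compact, because $s$ is continuous. By (R2), $A$ is nonsingular on a compact neighborhood $Z'$ of $Z$ in $X\times[0,1]^m$. For $(x,t)\in Z'$, define $\mu^k(x,t)$ and $\pi^k(x,t)$ by
$$
A(x,t)\begin{pmatrix}-\mu^k\\ \pi^k\end{pmatrix}=\nabla_y\theta^k(x,y(x)).
$$
This is the equation $\nabla_y\mathcal L^k=0$ for $u^k=(\mathbf 1-t)\circ\pi^k$ and $v^k=t\circ\pi^k$. Let $F^k(x,t)$ be the value of $\nabla_{x^k}\mathcal L^k$ for these multipliers. All these functions are continuous on $Z'$. Let $R$ bound the absolute values of the entries of all $\pi^k$.

Take any sequence $(x_\nu,p_\nu)$ in the domain of the maps $\Theta_\nu$. By hypothesis, every cluster point of $(x_\nu,\Theta_\nu^k(x_\nu,p_\nu))$ lies in $Z$. Hence, for large $\nu$, we have $(x,\Theta^k_\nu(x,p))\in Z'$ for all $x,p,k$. For such $\nu$, the assignments
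$$
x^k\mapsto\Pi_{X_k}\big(x^k-F^k(x,\Theta^k_\nu(x,p))\big),\qquad p^k\mapsto\pi^k(x,\Theta_\nu^k(x,p))
$$
define a continuous map of $X\times[-R,R]^{m\times N}$ into itself. By Brouwer's theorem it has a fixed point $(x_\nu,p_\nu)$.

Passing to a convergent subsequence gives
$$
0\in F^k(\bar x,\bar t^k)+\mathcal N_{X_k}(\bar x^k),\qquad \bar p^k=\pi^k(\bar x,\bar t^k),\qquad(\bar x,\bar t^k)\in Z .
$$
If $G_i>0$, then $\bar t_i^k=1$ and so $u_i^k=0$. If $H_i>0$, then $\bar t_i^k=0$ and so $v_i^k=0$. Thus (2.1) holds. □

*Proof of sufficiency in Theorem 2.3(i) and (iii).* Assume (2.2). The open $1/\nu$-neighborhood in $[0,1]^N$ of a connected set is connected and locally path connected, hence path connected. So there are paths $\gamma_{\sigma,\nu}:[0,1]\to[0,1]^N$ from $\mathbf 0$ to $\mathbf 1$ that stay within distance $1/\nu$ of $T_\sigma$. We consider two cases.

(a) All $T_\sigma$ equal one set $T$. Use one path $\gamma_\nu$ for all $\sigma$, and let row $i$ of $\Theta_\nu$ be $\gamma_\nu(\chi(\nu s_i(x)))$. Lemma 3.1 gives multipliers (3.1) with $\bar t_i\in T$. By scale invariance, $(\rho_k(1-t_k,t_k))_k\in\mathcal K$ for all $t\in T$ and all $\rho\in\mathbb R^N$ with nonzero entries. By closedness this holds for all $\rho$. The point is therefore $\mathcal K$-stationary. The choice $\mathcal K=C^N$, for which $T=[0,1]^N$, gives sufficiency in (i).

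(b) $N=2$. Let row $i$ of $\Theta_\nu(x,p)$ be the convex combination
$$
\sum_{\sigma}\chi\big(\tfrac12+\nu\sigma_1p_i^1\big)\,\chi\big(\tfrac12+\nu\sigma_2p_i^2\big)\ \gamma_{\sigma,\nu}\big(\chi(\nu s_i(x))\big).
$$
Apply Lemma 3.1 and fix $i$. Suppose first that $\bar p_i^1$ and $\bar p_i^2$ are nonzero, with sign vector $\sigma$. The weight of $\sigma$ is then eventually one. Hence $\bar t_i\in T_\sigma$, and the multipliers of index $i$ lie in $\mathcal K$.

Now suppose that $\bar p_i^1=0$; the case $\bar p_i^2=0$ is symmetric. Choose $\sigma$ with $\sigma_2\bar p_i^2\ge0$. By (2.2), the second coordinate takes every value in $[0,1]$ on $T_\sigma$, so some $t\in T_\sigma$ has $t_2=\bar t_i^2$. We have $(\rho_k\sigma_k(1-t_k,t_k))_{k=1,2}\in\mathcal K$ for all $\rho_1,\rho_2>0$. Letting $\rho\to(0,|\bar p_i^2|)$ shows that the multipliers of index $i$ again lie in $\mathcal K$. □

*Proof of the first part of Theorem 2.4.* Define a staircase $\gamma:\mathbb R\to[0,1]^N$ by
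$$
\gamma_k(\tau):=\chi(N\tau-k+1).
$$
It equals $\mathbf 0$ for $\tau\le0$ and $\mathbf 1$ for $\tau\ge1$. At most one of its coordinates lies in $(0,1)$. Let row $i$ of $\Theta_\nu$ be
$$
\gamma\big((s_i(x)-\zeta_i)/\delta\big),\qquad\text{where } |\zeta_i|\le1/\nu,\quad 0<\delta\le1/\nu .
$$
Lemma 3.1 applies with $\varepsilon_\nu=2/\nu$. We claim that $\zeta$ and $\delta$ can be chosen so that, for every $x$, at most $d$ rows have an entry in $(0,1)$. Only the case $d<m$ needs proof.

Fix $\hat x\in X$. For each $t\in\{0,1\}^m$ admissible at $\hat x$, consider the equations
$$
h=0,\qquad G_i=0\ \ (t_i=0),\qquad H_i=0\ \ (t_i=1).
$$
By (R2) and the implicit function theorem, they determine $y$ near $y(\hat x)$ as a $C^1$ function of $\Phi(x)$. By (R1), for $x\in X$ near $\hat x$ the point $y(x)$ is near $y(\hat x)$ and solves one of these systems. By compactness, $s(X)$ is thus covered by finitely many $C^1$ images of open subsets of $\mathbb R^d$.

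It follows that the projection of $s(X)$ onto any $d+1$ coordinates has Lebesgue measure zero. For almost every $\zeta$ we therefore have
$$
\min_{x\in X}\ \max_{i\in I}|s_i(x)-\zeta_i|>0\qquad\text{whenever } |I|=d+1 .
$$
Taking $\delta$ smaller than all these minima proves the claim.

An entry of $\bar t$ lies in $(0,1)$ only if the approximating entries eventually do. So $\bar t$ has at most $\min\{m,d\}$ such entries, and they lie in distinct rows. The assertion follows from (3.1). □

The staircase is the set of $t\in[0,1]^N$ with $t_{k+1}(1-t_k)=0$ for $k<N$. Adding these equations for each row $t_i$, together with (3.1), to the weak stationarity system gives a box-constrained equation of the type treated in [3], after the usual slack variables are introduced. This equation is solvable for every regular problem. Each of its solutions violates (1.2) for at most $m$ players.

We next treat the half-planes. The proof applies Rosen's idea of common multipliers [14] on a suitably chosen branch.

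*Proof of sufficiency in Theorem 2.3(ii).* The case $K\supseteq C$ follows from (i). Exchanging $G$ and $H$ preserves regularity, so it suffices to treat $K=U$. For $I\subseteq\{1,\dots,m\}$, put
$$
X_I:=\{x\in X\mid s_i(x)\ge0\ (i\in I),\ \ s_i(x)\le0\ (i\notin I)\}.
$$
Choose $I$ maximal with respect to inclusion such that $X_I\neq\emptyset$. Its indicator vector $t$ is admissible on $X_I$. The matrix $A(x,t)$, which does not depend on $x$, is therefore nonsingular. Hence the equations $h=0$, $H_i=0$ $(i\in I)$, $G_i=0$ $(i\notin I)$ define an affine map $y=\eta(x)$ on $\mathbb R^n$.

Let $g_i(x)$ be $G_i(x,\eta(x))$ for $i\in I$ and $H_i(x,\eta(x))$ for $i\notin I$. By (R1), $X_I$ is the polytope $\{x\in X\mid g(x)\ge0\}$, and $y(\cdot)=\eta$ on $X_I$.

Let $F^k(x)$ be the gradient of $\theta^k(x,\eta(x))$ with respect to $x^k$, and let $F=(F^1,\dots,F^N)$. By Brouwer's theorem, $x\mapsto\Pi_{X_I}(x-F(x))$ has a fixed point $\bar x\in X_I$. Since the constraints are linear, there is $\lambda\ge0$ with
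$$
0\in F(\bar x)-\nabla g\,\lambda+\mathcal N_X(\bar x),\qquad\lambda\circ g(\bar x)=0 .
$$
For every $k$, set $u_i^k=\lambda_i$ for $i\in I$ and $v_i^k=\lambda_i$ for $i\notin I$. Since $A(\bar x,t)$ is nonsingular, the remaining multipliers can be chosen so that $\nabla_y\mathcal L^k=0$ at $(\bar x,\eta(\bar x))$. With the multipliers fixed, we have the identity
$$
\mathcal L^k(x,\eta(x))=\theta^k(x,\eta(x))-\lambda^Tg(x).
$$
Differentiating at $\bar x$ gives $\nabla_{x^k}\mathcal L^k=F^k(\bar x)-\nabla_{x^k}g\,\lambda$. Thus (2.1) holds.

If some $i\notin I$ were biactive, then $\bar x\in X_{I\cup\{i\}}$, contrary to maximality. So $u_i^k=\lambda_i\ge0$ for every biactive $i$. □

## 4 Counterexamples

We use problems in which $l=m=1$, there is no $h$, the sets $X_k$ are boxes, and

$$
G=y,\qquad H=y-s(x),\qquad \theta^k=\alpha^k(x^{-k})\,G+\beta^k(x^{-k})\,H+r^k(x). \tag{4.1}
$$

Such a problem is regular, with $y(x)=\max\{0,s(x)\}$. It is affine if $s$ is. Players who are not mentioned have $X_k=\{0\}$ and $\theta^k=0$. System (2.1) becomes

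$$
u^k+v^k=\alpha^k+\beta^k,\qquad 0\in\nabla_{x^k}r^k+(v^k-\beta^k)\nabla_{x^k}s+\mathcal N_{X_k}(x^k), \tag{4.2}
$$

where $v^k-\beta^k=\alpha^k$ if $s(x)>0$, and $v^k=0$ if $s(x)<0$.

We say that player $k$ is *pinned* at $x$ if some coordinate $x_j$ of $x^k$ lies strictly between its bounds and satisfies $\partial_js(x)\ne0$ and $\partial_jr^k(x)=0$. In that case (4.2) forces $(u^k,v^k)=(\alpha^k,\beta^k)$.

Problem (4.1) is a *stable counterexample* to $\mathcal K$ if there is $\varepsilon>0$ with the following property. Whenever we add to $\theta^1,\dots,\theta^N,G,H$ any $C^1$ functions whose values and gradients are bounded by $\varepsilon$ on $X\times\mathbb R$, the resulting problem has no $\mathcal K$-stationary point.

**Lemma 4.1.** *Let $K_1,\dots,K_N\subseteq\mathbb R^2$ be closed. Suppose that*

(a) *problem (4.1) has no weakly stationary point with $s(x)\ne0$;*

(b) *at every $x\in X$ with $s(x)=0$, some pinned player $k$ has $\alpha^k\beta^k\ne0$ and $(\alpha^k,\beta^k)\notin K_k$.*

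*Then (4.1) is a stable counterexample to $K_1\times\dots\times K_N$.*

*Proof.* Otherwise there are perturbations tending to zero with $\mathcal K$-stationary points $(x_\nu,y_\nu)$, where $\mathcal K=K_1\times\dots\times K_N$. We may assume that $x_\nu\to x$. Feasibility gives $y_\nu\to\max\{0,s(x)\}$.

Suppose that $s(x)\ne0$. For large $\nu$, one multiplier of each player vanishes, and the equation $\nabla_y\mathcal L^k=0$ shows that the other converges. The limit is weakly stationary, contrary to (a).

Suppose that $s(x)=0$. Take $k$ from (b), and let $x_j$ be the coordinate that pins this player. For large $\nu$, the stationarity conditions for $y$ and $x_j$ form a $2\times2$ linear system for $(u_\nu^k,v_\nu^k)$. Its coefficients converge to those of the nonsingular system
$$
u+v=\alpha^k+\beta^k,\qquad (v-\beta^k)\,\partial_js(x)=0 .
$$
Hence $(u_\nu^k,v_\nu^k)\to(\alpha^k,\beta^k)$. Both multipliers are eventually nonzero, so the index is biactive and $(u^k_\nu,v^k_\nu)\in K_k$. Since $K_k$ is closed, this contradicts (b). □

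*Proof of necessity in Theorem 2.3(ii).* Suppose that the closed set $K$ contains none of $C,U,V$. Then there are points $a,b,c\notin K$ with nonzero coordinates such that
$$
a_1>0,\qquad b_2>0,\qquad c_1c_2>0 .
$$

If $c_1,c_2>0$, take
$$
X_1=[-1,1],\qquad s=x^1,\qquad(\alpha^1,\beta^1)=c,\qquad r^1=0. \tag{4.3}
$$
By (4.2), $s>0$ forces $x^1=-1$, and $s<0$ forces $x^1=1$. Both are impossible. Player 1 is pinned where $s=0$, so Lemma 4.1 applies.

If $c_1,c_2<0$, take $X_1=[-2,2]$, $X_2=[-1,1]$, $r^1=r^2=0$, and
$$
s=x^1-x^2,\qquad(\alpha^1,\beta^1)=\frac{1-x^2}{2}\,a+\frac{1+x^2}{2}\,b,\qquad(\alpha^2,\beta^2)=c. \tag{4.4}
$$
Here superscripts label the players. Consider a weakly stationary point.

- If $s>0$, then $c_1\in\mathcal N_{X_2}(x^2)$, so $x^2=-1$. Then $-a_1\in\mathcal N_{X_1}(x^1)$, so $x^1=-2$. This gives $s<0$.
- If $s<0$, then $-c_2\in\mathcal N_{X_2}(x^2)$, so $x^2=1$. Then $b_2\in\mathcal N_{X_1}(x^1)$, so $x^1=2$. This gives $s>0$.

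Thus (a) holds. Now let $s=0$. If $|x^2|<1$, player 2 is pinned with the pair $c$. If $|x^2|=1$, player 1 is pinned with the pair $a$ or $b$. Thus (b) holds. □

In particular, take $a=(1,-1)$, $b=(-1,1)$ and $c=(-1,-1)$. On the feasible set, the objectives in (4.4) are
$$
\theta^1=-x^2(x^1-x^2),\qquad\theta^2=-|x^1-x^2|. \tag{4.5}
$$
This problem and all nearby ones have no M-stationary point. Their M- and S-equations in [3] are therefore unsolvable.

Part (i) requires a problem in which one prescribed negative pair is the only possible multiplier of a player. By part (ii), no affine problem has this property. We use the Hopf vector field and a Clifford torus in stereographic coordinates. Each side of the torus carries a circulation without rest points, and this will exclude stationary points off the kink.

For $w\in\mathbb R^3$, put
$$
q:=1+\|w\|^2,\qquad P:=2w_1w_3+w_2(q-2),\qquad s(w):=P/q^2,
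$$
$$
f(w):=\big(w_1w_3-w_2,\ \ w_2w_3+w_1,\ \ 1+w_3^2-q/2\big),\qquad Q:=[-4,4]^3 .
$$

**Lemma 4.2.** *The following statements hold.*

(a) *$\|f\|=q/2$ and $f^T\nabla s=0$ everywhere.*

(b) *If $w\in Q$ and $s(w)=0$, then $\partial_js(w)\ne0$ for some $j$ with $|w_j|<4$.*

(c) *There is $\delta>0$ such that $\operatorname{dist}(e\nabla s(w),\mathcal N_Q(w))\ge\delta$ for all $w\in\partial Q$ and $e\in\{-1,1\}$ with $e\,s(w)\ge0$.*

*Proof.* We have
$$
\nabla P=\big(2w_3+2w_1w_2,\ \ q-2+2w_2^2,\ \ 2w_1+2w_2w_3\big).
$$

(a) Expansion gives $\|f\|^2=q^2/4$, $f^T\nabla q=w_3q$ and $f^T\nabla P=2w_3P$. Hence $f^T\nabla(P/q^2)=0$.

(b) Here $P=0$ and $\nabla s=\nabla P/q^2$. If $|w_2|>1$, then
$$
|w_2|(q-2)>w_1^2+w_3^2\ge2|w_1w_3|,
$$
contrary to $P=0$. So $|w_2|\le1$, and $j=2$ works unless $\partial_2P=0$.

In that case $\|w\|^2=1-2w_2^2$, so $w$ is interior to $Q$ and $w_2^2\le1/3$. If also $\partial_1P=\partial_3P=0$, then $w_1=w_3=0$. This gives $w_2^2=1/3$ and $P\ne0$, a contradiction.

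(c) The pairs $(w,e)$ in question form a compact set, and $\mathcal N_Q$ has a closed graph. It is therefore enough to show that $e\nabla s(w)\notin\mathcal N_Q(w)$. The symmetry $w\mapsto(-w_1,-w_2,w_3)$ of $Q$ changes the sign of $s$, so we may take $e=1$. Then $\rho:=P/q\ge0$, and $q\ge17$ on $\partial Q$. Differentiation gives
$$
q^2\,w^T\nabla s=w_2q-2\rho(q-2),\qquad q^2\,\partial_2s=q-2+2w_2^2-4w_2\rho .
$$
Suppose that $\nabla s(w)\in\mathcal N_Q(w)$. Since $0\in Q$, we have $w^T\nabla s\ge0$, that is,
$$
2\rho(q-2)\le w_2q. \tag{4.6}
$$
Thus $w_2\ge0$, and
$$
q^2\,\partial_2s\ \ge\ q-2-\frac{4w_2^2}{q-2}\ \ge\ 15-\frac{64}{15}>0 .
$$
A normal vector with positive second entry requires $w_2=4$. Hence
$$
P\ge4(q-2)-(w_1^2+w_3^2)\ge3(q-2).
$$
Now (4.6) gives $(1-2/q)^2\le2/3$. This is false for $q\ge17$. □

*Proof of necessity in Theorem 2.3(i).* After relabeling, suppose that $K_1\not\supseteq C$. Choose $c\notin K_1$ with $c_1c_2>0$. If $c_1,c_2>0$, use (4.3). So let $c_1,c_2<0$.

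Player 1 chooses $w\in Q$, and player 2 chooses $z\in[-25,25]^3$. In (4.1), take $s=s(w)$ and
$$
(\alpha^1,\beta^1)=c,\quad r^1=\varepsilon\,s(w)^2\,z^Tw,\qquad(\alpha^2,\beta^2)=(0,0),\quad r^2=\tfrac12\|z-f(w)\|^2 .
$$
Choose $\varepsilon>0$ so small that $\|\nabla_wr^1\|<\delta\min\{|c_1|,|c_2|\}$ on $X$. Player 2 only tracks a function of the rival's choice, a device familiar from imitation games [10].

Consider a weakly stationary point with $s(w)\ne0$. Since $\|f\|\le49/2$ on $Q$, the condition of player 2 gives $z=f(w)$. Let $e$ be the sign of $s(w)$. Put $\kappa=|c_1|$ if $e=1$, and $\kappa=|c_2|$ if $e=-1$. The condition of player 1 reads
$$
\kappa e\nabla s(w)-\nabla_wr^1\in\mathcal N_Q(w),\qquad\nabla_wr^1=\varepsilon s(w)^2z+2\varepsilon s(w)(z^Tw)\nabla s(w).
$$
Lemma 4.2(c) and the choice of $\varepsilon$ exclude $w\in\partial Q$. In the interior of $Q$ the normal cone is $\{0\}$. Taking the inner product with $f(w)$ then gives $\varepsilon s(w)^2\|f(w)\|^2=0$, contrary to Lemma 4.2(a). Thus condition (a) of Lemma 4.1 holds.

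Where $s=0$, we have $\nabla_wr^1=0$. By Lemma 4.2(b), player 1 is pinned there with the pair $c$. Lemma 4.1 completes the proof. □

Problems of the form (4.1) can be combined into a *product*. Each block keeps its own variables and its own complementarity pair, and each player minimizes the sum of that player's objectives in the blocks. The product is regular, and (2.1) splits into the systems of the blocks.

In particular, let $\bar u,\bar v\in\mathbb R^m$ satisfy $\bar u_i\bar v_i>0$ for all $i$. A product of the problems in the last proof has all indices biactive and $(u^1,v^1)=(\bar u,\bar v)$ at every weakly stationary point. So C-stationarity also cannot be strengthened by a closed condition that couples the different indices of one player.

*Proof of necessity in Theorem 2.3(iii).* Suppose that (2.2) fails for $\sigma$. Then $\mathbf 0$ and $\mathbf 1$ lie in different components of the compact set $T':=T_\sigma\cup\{\mathbf 0,\mathbf 1\}$. In a compact Hausdorff space, points in different components are separated by a set that is both open and closed [1, Theorem 6.1.23]. By the Weierstrass approximation theorem, there is thus a polynomial $\varphi$ with no zero on $T'$ such that
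$$
\varphi(\mathbf 0)>0>\varphi(\mathbf 1).
$$
Put
$$
\psi(t):=\varphi(t)+\sigma_1t_1+\sum_k\sigma_kt_k,\qquad B:=N+\max_{[0,1]^N}|\varphi| .
$$

Each player $k$ chooses $\tau_k\in[0,1]$. In addition, player 1 chooses $w\in[-B,B]$, and player 2 chooses $z\in[0,1]$. In (4.1), take the affine function $s=w-\sum_k\sigma_k\tau_k$, the pairs $(\alpha^k,\beta^k)=(\sigma_k,0)$, and
$$
r^1=\tfrac12\tau_1^2+\tfrac12\big(w-\psi(z,\tau_2,\dots,\tau_N)\big)^2,\qquad r^2=\tfrac12\tau_2^2+\tfrac12(z-\tau_1)^2,
$$
with $r^k=\frac12\tau_k^2$ for $k\ge3$.

At a weakly stationary point, put $t_k:=\sigma_kv^k$, so that $(u^k,v^k)=\sigma_k(1-t_k,t_k)$. We claim that $t\notin T'$. Otherwise (4.2) gives, in turn,
$$
\tau=t,\qquad z=t_1,\qquad w=\psi(t)-\sigma_1t_1,\qquad s=\varphi(t)\ne0 .
$$
If $s>0$, then $t=\mathbf 1$ and $\varphi(t)<0$. If $s<0$, then $t=\mathbf 0$ and $\varphi(t)>0$. Both are contradictions, and the claim follows.

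Now take $\mathcal K$-stationary points of perturbed problems, with perturbations tending to zero. Their multipliers satisfy
$$
u^kv^k\ge0,\qquad(1+o(1))u^k+(1+o(1))v^k=\sigma_k+o(1),
$$
so they are bounded. Along a subsequence, either all $u^k$ vanish, or all $v^k$ vanish, or the multipliers lie in $\mathcal K$. A cluster point is then weakly stationary for the unperturbed problem with $t\in T'$, contrary to the claim. So the problem is a stable affine counterexample. □

*Proof of the second part of Theorem 2.4.* Let $r=\min\{N,m,d\}$. Form the product of $r$ copies of (4.4) with the data of (4.5). In copy $j$, player $j$ takes the second role and player $j+1$ (modulo $N$) takes the first. Add $m-r$ pairs $0\le y_i\perp y_i+1\ge0$. The lower level depends on $x$ only through the $r\le d$ linear functions $s$ of the copies.

At a C-stationary point, every copy has $s=0$. Since $a,b\notin C$, the second variable of each copy is strictly between its bounds. So player $j$ is pinned in copy $j$ with the pair $(-1,-1)$, which violates (1.2). This holds for $j=1,\dots,r$. □

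Theorem 2.4 has no counterpart for S-stationarity. To see this, give the second role in (4.4) to each of the players $2,\dots,N$, and replace $x^2$ in $s,\alpha^1,\beta^1$ by the mean of their strategies. Then $m=d=1$, and the argument for (4.4) again gives $s=0$ at every weakly stationary point. For $k\ge2$, (4.2) yields $v^k\le c_2<0$ if $x^k<1$, and $u^k\le c_1<0$ if $x^k=1$. Hence $N-1$ players always violate the S-stationarity condition.

## 5 Conclusions

For regular EPECs with at least two players, C-stationarity is the strongest always solvable system among those defined by closed conditions on individual multiplier pairs. For affine equilibrium constraints and a common condition, the only other minimal choices are two half-planes. Coupling the players gives stronger solvable systems, and M-stationarity can be attained for all but $\min\{m,d\}$ players.

Two cases are not classified here. The first is affine universality of product rules with unequal factors. The second is that of scale invariant rules with $N\ge3$ whose sets $T_\sigma$ differ, for which we have proved only that (2.2) is necessary.
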